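# Exact asymptotics and a sharp recovery threshold for the global group bridge estimator in overparameterized Gaussian partially linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimizer of the weighted group bridge criterion with index $0<\gamma<1$ in a partially linear model with $p$ groups of bounded size, where $p/n\to\infty$ and $\log p=o(n)$. The centered covariates are Gaussian with any covariance whose eigenvalues are bounded away from zero and infinity. The weights are nonrandom and of comparable size, and the spline part is undersmoothed. For bounded, approximately sparse signals we reduce the random nonconvex problem to an explicit deterministic one, which describes its minimum and the prediction risk of its minimizer.

When the norms of the nonzero groups are bounded away from zero and infinity, recovery has a sharp threshold at
$$n=2c_\gamma k_\gamma\log(p/n),\qquad c_\gamma=\theta^\theta(1-\theta)^{2-\theta},\qquad \theta=\frac{2(1-\gamma)}{2-\gamma},$$
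where $k_\gamma$ is an explicit effective sparsity. Below the threshold the estimator is inconsistent for every tuning parameter. Above it, a suitably tuned estimator is consistent in relative error, and it has the oracle property under further conditions on the covariance, the smoothness and $p$. For very sparse signals, boosting with learning rate $\theta$ asymptotically attains the global minimum value.

**MSC:** 62J07; 62E20; 62F12

**Keywords:** group bridge; global minimizer; phase transition; partially linear model; boosting

## 1 Introduction

We work with the partially linear model
$$Y=\mathbf x^T\beta_0+f(U)+\varepsilon. \tag{1}$$
The vector $\mathbf x$ consists of $p$ groups of sizes $d_1,\dots,d_p$, and $f$ is an unknown function on $[0,1]$. The error is independent of $(\mathbf x,U)$ and has a fixed law with mean zero and variance $\sigma^2$.

The bridge penalty was introduced in [1], and its asymptotic theory was developed in [2, 3]. Group versions appear in [4, 5]. Wang and Wang [6] proved the oracle property of the global adaptive group bridge estimator in model (1) when $p^2/n\to0$, and treated the index $\gamma$ as a quantity to be chosen. Their theorems make no quantitative comparison between indices. This leaves a basic question: how much data does the global estimator need, and what exactly does a given $\gamma<1$ gain?

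For convex penalties such questions have exact answers. In the very sparse limit, $\ell_1$ minimization needs $2k\log(p/n)$ Gaussian observations to recover $k$ coefficients [7]. Exact risks are known for the lasso [8, 9] and for $1\le\gamma\le2$ [10].

For $\gamma<1$ the known results are less precise. General oracle inequalities are given in [11]. In the noiseless problem, $C_1k+\gamma C_2k\log(p/k)$ observations suffice [12], and order $\gamma k\log(p/k)$ is necessary for uniform recovery [13]. Thresholds are sharp as $n/p\to1$ [14], and bounds are available for other fixed ratios [14, 15]. Replica calculations for fixed $n/p$ predict a single transition shared by all $\gamma<1$ [16, 17]. We know of no rigorous determination of the threshold or the risk when $p/n\to\infty$.

Under the conditions of Section 3, which include Gaussian covariates and $p/n\to\infty$, we make three contributions.

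1. We find a deterministic equivalent of the global minimization problem and derive the prediction risk of its minimizer. The covariance needs no structure beyond bounded eigenvalues.
2. We determine the sharp sample size for recovery, in closed form. For example, with independent covariates and equal signals, $\gamma=2/3$ needs asymptotically one quarter of the observations needed by $\ell_1$ minimization.
3. We show that for very sparse signals the global minimum value is asymptotically attained by boosting with learning rate $2(1-\gamma)/(2-\gamma)$.

The upper bound on the minimum combines matching pursuit [18, 19] with a correlated version of Gluskin's estimate for Gaussian polytopes [20]. A related greedy construction is used for lossy compression in [21]. The matching lower bound uses nested union bounds, as in the generalized random energy model [22]. Correlations are handled by a decomposition in the spirit of the weak regularity lemma [23].

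Section 2 defines the estimator and the deterministic problem. Section 3 states the conditions and main results. Section 4 treats computation and tuning, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 The group bridge criterion and its deterministic equivalent

Let $\mathbf Y$ and $\mathbb X$ contain $n$ independent observations from (1). Let $H$ be the orthogonal projection onto the span of $q_n$ B-spline basis functions evaluated at $U_1,\dots,U_n$. The linear model is included by taking $f=0$, centered covariates and $H=0$. Fix $\gamma\in(0,1)$ and put
$$\rho(\beta)=n^{-1/2}\|(I-H)(\mathbf Y-\mathbb X\beta)\|,\qquad Q_\lambda(\beta)=\tfrac12\rho(\beta)^2+\lambda\sum_{j=1}^pw_j\|\beta_j\|^\gamma. \tag{2}$$
Up to the factor $2n$, this is the criterion of [6] with $\lambda_j=2n\lambda w_j$. We write $\hat\beta=\hat\beta(\lambda)$ for any global minimizer. For $\lambda=0$ we minimize the penalty subject to $\rho(\beta)=0$.

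Define
$$\theta=\frac{2(1-\gamma)}{2-\gamma},\qquad c_\gamma=\theta^\theta(1-\theta)^{2-\theta},\qquad m=\frac{n}{2\log(p/n)},$$
and normalize the penalty by
$$P(\beta)=\Big(\frac{c_\gamma}{m}\Big)^{1-\gamma/2}\sum_{j=1}^pw_j\|\beta_j\|^\gamma .$$
Parametrize $\lambda=\gamma^{-1}(c_\gamma\nu^2/m)^{1-\gamma/2}$ by $\nu\ge0$. Then $\hat\beta$ minimizes
$$F_\nu(\beta)=h_\nu(\rho(\beta))+P(\beta),\qquad h_\nu(t)=\tfrac\gamma2\nu^{\gamma-2}t^2 ,$$
with the conventions $h_0(0)=0$ and $h_0(t)=\infty$ for $t>0$.

Let $\mathbf g(U)=E(\mathbf x\mid U)$, let $\Omega$ be the covariance of $\tilde{\mathbf x}=\mathbf x-\mathbf g(U)$, and write $\|u\|_\Omega^2=u^T\Omega u$. The prediction risk of the linear part is
$$R(\beta)^2=\sigma^2+\|\beta-\beta_0\|_\Omega^2 .$$
The deterministic criterion is
$$G_\nu(\beta)=W_\nu(R(\beta))+P(\beta),\qquad 
W_\nu(R)=\begin{cases}h_\nu(R),&R\le\nu,\\ R^\gamma-(1-\gamma/2)\nu^\gamma,&R\ge\nu.\end{cases} \tag{3}$$
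Equivalently,
$$W_\nu(R)=\min_{t\ge0}\{h_\nu(t)+(R^\gamma-t^\gamma)_+\}, \tag{4}$$
and the unique minimizer is $t=\min(\nu,R)$. Formula (4) expresses the mechanism behind our results: spurious covariates can lower the residual norm from $R$ to $t$ at a price of exactly $R^\gamma-t^\gamma$ in penalty.

## 3 Asymptotic properties

Let $\mathcal A=\{j:\beta_{0j}\ne0\}$ and $k=|\mathcal A|$. For a set $S$ of groups, the *restriction* $\beta_S$ equals $\beta$ on $S$ and is zero elsewhere. The quantities $p,\Omega,w_j,\beta_0$ may depend on $n$. Matrix norms are operator norms.

The spline space must satisfy the following condition.

**(C1)** $q_n=o(n)$. The function $f$ and every coordinate of $\mathbf g$ lie within $\Delta_n$ of the spline space in the supremum norm, where $\sqrt n\Delta_n\to0$.

The remaining conditions concern the linear part.

**(A1)** $\tilde{\mathbf x}\sim N(0,\Omega)$ is independent of $U$, and the eigenvalues of $\Omega$ lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.

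**(A2)** $\max_jd_j=O(1)$, $p/n\to\infty$ and $\log p=o(n)$.

**(A3)** The weights are nonrandom and bounded away from $0$ and $\infty$. All but $O(n)$ groups satisfy $w_j\ge\|\Omega_{jj}\|^{\gamma/2}$. For every $\epsilon>0$, the fraction of groups with $w_j\le(1+\epsilon)\|\Omega_{jj}\|^{\gamma/2}$ is bounded away from zero.

**(A4)** $\|\beta_0\|+P(\beta_0)=O(1)$.

**(A5)** $k\ge1$, and $b_0\le\|\beta_{0j}\|\le b_1$ for $j\in\mathcal A$, with fixed $b_0,b_1>0$.

**(A6)** $n\Delta_n=O(1)$, and the absolute row sums of $\Omega_{\mathcal{AA}}^{-1}$ and $\Omega_{\mathcal A^c\mathcal A}$ are bounded.

For uniformly Hölder functions of order $r$, equally spaced splines of sufficient degree give $\Delta_n=O(q_n^{-r})$ [24]. So (C1) can be met when $r>1/2$, and the first part of (A6) when $r>1$. Condition (A3) holds for the standardized weights $w_j=\|\Omega_{jj}\|^{\gamma/2}$, and it allows $O(n)$ favored groups. Condition (A4) holds if $\|\beta_0\|=O(1)$ and $k=O(m)$. Conditions (A4) and (A5) describe different signal regimes and are not used together. The bounds in (A6) may be arbitrary constants.

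**Theorem 3.1** (Global minimum) *Under* (C1) *and* (A1)–(A4), *for every fixed $B$,*
$$\sup_{0\le\nu\le B}\Big|\min_\beta F_\nu(\beta)-\min_\beta G_\nu(\beta)\Big|\xrightarrow{P}0 .$$

The next result describes the minimizer. Both theorems are uniform in $\nu\in[0,B]$, so they also cover data-driven choices in this range.

**Theorem 3.2** (Prediction risk) *Assume* (C1) *and* (A1)–(A4), *and fix $B,\epsilon>0$. With probability tending to one, for every $\nu\in[0,B]$, every global minimizer $\hat\beta$ has a restriction $\beta'$ such that*
$$G_\nu(\beta')\le\min G_\nu+\epsilon,\qquad |\rho(\hat\beta)-\min\{\nu,R(\beta')\}|\le\epsilon,$$
$$\big|R(\hat\beta)^2-R(\beta')^2-(1-\gamma)\{R(\beta')^2-\nu^2\}_+\big|\le\epsilon .$$
*If moreover $P(\beta_0)\to0$, then uniformly in $\nu\in[0,B]$,*
$$\|\hat\beta-\beta_0\|_\Omega^2=(1-\gamma)(\sigma^2-\nu^2)_++o_P(1). \tag{5}$$

Thus $\hat\beta$ consists of a near minimizer of the deterministic problem and a spurious part. The spurious part adds to the risk a fraction $1-\gamma$ of the residual variance that it removes.

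To state the threshold, define the *effective sparsity* and the critical sample size by
$$k_\gamma=\Big[\sup_{\beta\ne\beta_0}\frac{\sum_jw_j(\|\beta_{0j}\|^\gamma-\|\beta_j\|^\gamma)}{\|\beta-\beta_0\|_\Omega^\gamma}\Big]^{2/(2-\gamma)},\qquad n_\gamma=2c_\gamma k_\gamma\log(p/n). \tag{6}$$
Subadditivity of $\|\cdot\|^\gamma$ and Hölder's inequality give an upper bound on $k_\gamma$, and the choice $\beta=0$ gives a lower bound:
$$\Big(\frac{\sum_jw_j\|\beta_{0j}\|^\gamma}{\|\beta_0\|_\Omega^\gamma}\Big)^{2/(2-\gamma)}\le k_\gamma\le\tau_1^{-\gamma/(2-\gamma)}\sum_{j\in\mathcal A}w_j^{2/(2-\gamma)}. \tag{7}$$
In particular, $k_\gamma\asymp k$ under (A1), (A3) and (A5).

**Theorem 3.3** (Sharp threshold) *Assume* (C1), (A1)–(A3) *and* (A5), *and fix $\delta_0\in(0,1)$.*

(i) *If $n\le(1-\delta_0)n_\gamma$, there is $a_0>0$ such that, with probability tending to one,*
$$\|\hat\beta(\lambda)-\beta_0\|\ge a_0\|\beta_0\|\quad\text{for all }\lambda\ge0 .$$

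(ii) *If $n\ge(1+\delta_0)n_\gamma$, $\lambda\to0$ and $\lambda/(n^{-1}\log p)^{1-\gamma/2}\to\infty$, then*
$$\|\hat\beta(\lambda)-\beta_0\|=O_P\big(\sqrt k\,(n^{-1/2}+\lambda)\big)=o_P(\|\beta_0\|).$$

(iii) *If $n\ge(1+\delta_0)n_\gamma$, $\sigma=0$ and $f=0$, then $\Pr\{\hat\beta(0)=\beta_0\}\to1$.*

Parts (i) and (iii) give the nonconvex counterpart of the threshold in [7]. Part (i) also rules out the oracle property below $n_\gamma$. The next theorem establishes it above $n_\gamma$.

**Theorem 3.4** (Oracle property) *In the setting of Theorem 3.3*(ii), *assume also* (A6) *and $\sqrt n\lambda\to0$. Then*

(i) $\Pr(\{j:\hat\beta_j\ne0\}=\mathcal A)\to1$;

(ii) *for nonrandom unit vectors $a_n$ with bounded $\ell_1$ norm,*
$$\sqrt n\,(a_n^T\Omega_{\mathcal{AA}}^{-1}a_n)^{-1/2}a_n^T(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{D}N(0,\sigma^2).$$

A sequence $\lambda$ meeting these requirements exists when $\log p=o(n^{(1-\gamma)/(2-\gamma)})$.

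## 4 Computational algorithm and selection of tuning parameters

### 4.1 Computational algorithm

Minimizing the bridge criterion is NP-hard in the worst case [25]. Consider the following greedy procedure. Put $A=n^{-1/2}(I-H)\mathbb X$, with column blocks $A_j$, and let $r=n^{-1/2}(I-H)(\mathbf Y-\mathbb X\beta)$ be the current residual. Choose a group $j$ that maximizes
$$s_j=w_j^{-1}\|A_j\|^{2\gamma-2}\|A_j^Tr\|^{2-\gamma},$$
and update
$$\beta_j\leftarrow\beta_j+\theta\,A_j^Tr/\|A_j\|^2. \tag{8}$$
For standardized scalar covariates and equal weights, this is componentwise $L_2$ boosting with learning rate $\theta$. Denote the iterates started at zero by $\beta^{(s)}$ and their limit by $\beta^{(\infty)}$.

**Theorem 4.1** (Boosting attains the minimum) *Assume* (C1), (A1)–(A4) *and $P(\beta_0)\to0$. There is a constant $C$ such that, with probability tending to one, every step multiplies the residual norm by at most $1-1/(Cm)$. For every fixed $B$,*
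$$\sup_{0\le\nu\le B}\Big\{\inf_{0\le s\le\infty}F_\nu(\beta^{(s)})-\min F_\nu\Big\}\xrightarrow{P}0 .$$

The theorem concerns values of the criterion. It does not assert that an iterate is close to $\hat\beta$. The connection between infinitesimal boosting and the lasso [26] corresponds to the endpoint $\theta\to0$, $\gamma\to1$.

### 4.2 Selection of the tuning parameters

Since
$$\frac{d}{d\theta}\log c_\gamma=\log\frac{\theta}{1-\theta}-\frac1{1-\theta}<0,$$
the constant $c_\gamma$ increases strictly from $0$ to $1$ as $\gamma$ does. It is asymptotic to $\gamma/2$ as $\gamma\to0$.

In the setting of (5), the smallest tuning parameter giving consistent prediction is, to first order,
$$\lambda=\gamma^{-1}\{2c_\gamma\sigma^2\log(p/n)/n\}^{1-\gamma/2},$$
which corresponds to $\nu=\sigma$. The loss from a smaller value of $\nu$ is proportional to $1-\gamma$. A small index therefore lowers the constant in the sample size but makes underpenalization more costly.

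## 5 Examples

All weights equal one in this section.

**Independent groups.** If $\Omega=I$ and the nonzero groups have equal norms, the two sides of (7) agree and $k_\gamma=k$. The threshold is then $c_\gamma\cdot2k\log(p/n)$.

**Table 1 The learning rate and the sample size constant**

| $\gamma$ | 0.1 | 0.25 | 1/2 | 2/3 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\theta$ | 0.947 | 0.857 | 2/3 | 1/2 | 0.182 | 0.020 |
| $c_\gamma$ | 0.043 | 0.095 | 0.176 | 1/4 | 0.509 | 0.889 |

**Autoregressive covariates.** Take scalar groups with $\Omega_{jl}=\varrho^{|j-l|}$ and $0<\varrho<1$. Let $\beta_{0j}=(-1)^j$ for $j\le k$, where $k\to\infty$. We may take $\tau_1=(1-\varrho)/(1+\varrho)$, and $\|\beta_0\|_\Omega^2/k\to\tau_1$. By (7),
$$k_\gamma\sim k\Big(\frac{1+\varrho}{1-\varrho}\Big)^{\gamma/(2-\gamma)} .$$
A small index thus also reduces the cost of correlation.

**Interpolation.** Suppose that $\|\beta_0\|=O(1)$ and $k=o(m)$. By (5), the interpolant of minimum bridge penalty has excess risk tending to $(1-\gamma)\sigma^2$, for every covariance allowed by (A1) and (A3). For $\gamma=1$ and isotropic covariates, the excess risk is known to vanish at the rate $1/\log(p/n)$ under suitable sparsity and dimension conditions [27].

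## 6 Discussion

When $p/n\to\infty$, the global group bridge estimator under Gaussian design has a closed-form recovery threshold that depends on $\gamma$. In particular, the index-free transition predicted for fixed $n/p$ in [16, 17] does not describe this regime.

Our results are first-order limits, and convergence may be slow because the error terms involve $\log(p/n)$. They do not cover fixed $p/n$, growing groups or non-Gaussian covariates. They also exclude weights computed from the same sample, such as the least squares weights used for computation in [6]. Finally, Theorem 4.1 applies to very sparse signals. We do not claim that the threshold of Theorem 3.3 can be reached in polynomial time.

## Appendix

We write "whp" for "with probability tending to one". The letter $C$ denotes constants independent of $n$, and $|u|_a=(\sum_j\|u_j\|^a)^{1/a}$. Put
$$\kappa=c_\gamma^{1-\gamma/2}=(1-\theta)\theta^{1-\gamma}=\tfrac\gamma2\theta^{1-\gamma}(2-\theta).$$

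Replacing $\beta_j$ by $w_j^{1/\gamma}\beta_j$, and rescaling the covariates inversely, preserves $\rho,R,P,k_\gamma$ and the algorithm. It changes the bounds in the conditions only by constants. We may therefore take $w_j=1$, so that $P(u)=\kappa m^{\gamma/2-1}|u|_\gamma^\gamma$. Then $\|\Omega_{jj}\|\le1$ outside a set of $O(n)$ *exceptional* groups. For each $\epsilon>0$, a positive fraction of the groups satisfy $1-\epsilon\le\|\Omega_{jj}\|\le1$. We use the subadditivity of $P$ throughout.

Condition on $U_1,\dots,U_n$ and identify the range of $I-H$ with $\mathbb R^N$, where $N/n\to1$. The residual vector is
$$r(\beta)=e+\phi-A(\beta-\beta_0),\qquad A=\tilde A+D .$$
Here $\tilde A$ has independent $N(0,\Omega/n)$ rows. The noise vector $e$ is independent of $\tilde A$, and $\|e\|\to\sigma$ in probability. The spline errors satisfy $\|\phi\|+\max_j\|D_j\|\le C\Delta_n$.

Condition (A2) gives $m\to\infty$ and $m=o(n)$. For fixed $\alpha>0$, it also gives
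$$\log\#\{S:|S|\le\alpha m\}\le(1+o(1))\,\alpha n/2. \tag{9}$$

**Lemma A.1** *Let $\mathcal B$ be a nonrandom set of $O(m)$ groups, possibly empty, and fix $\delta>0$. Whp the following hold for all $u$.*

(a) $\|Au\|+\|\tilde Au\|\le C(\|u\|+m^{-1/2}|u|_1)$, $\ \|Du\|\le o(1)m^{-1/2}|u|_1$, *and* $m^{-1/2}|u|_1\le C\|u\|^\theta P(u)^{(1-\theta)/\gamma}$.

(b) *If $u$ has at most $\delta m$ nonzero groups outside $\mathcal B$, then* $\big|\|\tilde Au\|-\|u\|_\Omega\big|\le2\sqrt\delta\|u\|_\Omega$.

(c) $\|u\|\le C\{\|Au\|+P(u_{\mathcal B^c})^{1/\gamma}\}$.

*Proof* The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [28]. Take $x^2=3\delta n/2$ and use (9) to obtain (b).

For (a), order the groups by decreasing norm, split them into blocks of $\lfloor m\rfloor$, and apply (b). The Euclidean norms of the blocks after the first sum to at most $Cm^{-1/2}|u|_1$. The bound on $Du$ follows from (C1), and the last assertion is Hölder's inequality.

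For (c), let $u'$ be the restriction of $u$ to $\mathcal B$ and the $\lfloor m/16\rfloor$ largest other groups. By (a) and (b), $\|u'\|\le C\|Au'\|$. Every remaining group has norm at most $Cm^{-1/2}P(u_{\mathcal B^c})^{1/\gamma}$. Hence $\|u-u'\|+m^{-1/2}|u-u'|_1\le CP(u_{\mathcal B^c})^{1/\gamma}$, and (a) completes the proof. □

In particular, $\max_j\big|\|A_j\|^2-\|\Omega_{jj}\|\big|\to0$ in probability.

**Lemma A.2** *Fix $\epsilon>0$. Whp the following holds for every $r\in\mathbb R^N$ and $t\ge0$. Run* (8) *from the residual $r$ until the residual norm is at most $t$, passing to the limit if $t=0$. The total increment $b$ satisfies*
$$\|r-Ab\|\le t,\qquad P(b)\le(\|r\|^\gamma-t^\gamma)_++\epsilon\|r\|^\gamma .$$
*Each step multiplies the residual norm by at most $1-1/(Cm)$.*

*Proof* We first bound the largest score from below. Fix $\epsilon'\in(0,1/2)$, and let $\mathcal G$ be the set of groups with $1-\epsilon'\le\|\Omega_{jj}\|\le1$. Let $v_j$ be a unit top eigenvector of $\Omega_{jj}$. For a unit vector $r$, put
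$$Z_j(r)=\frac{\sqrt n\,r^T\tilde A_jv_j}{\|\Omega_{jj}\|^{1/2}},\qquad 
\Phi(r)=\Big\{\sum_{j\in\mathcal G}\Big(|Z_j(r)|-(1-\epsilon')\sqrt{2\log(p/n)}\Big)_+^2\Big\}^{1/2}.$$
The $Z_j(r)$ are standard normal, and their covariance matrix has bounded norm. For large $n$, the normal tail gives $E\Phi(r)^2\ge n(p/n)^{\epsilon'}$. Gaussian concentration then yields
$$\Pr\{\Phi(r)\le\tfrac12\sqrt n(p/n)^{\epsilon'/2}\}\le\exp\{-n(p/n)^{\epsilon'}/C\}.$$

Whp, $\Phi$ is $C\sqrt p$-Lipschitz in $r$. A net of the sphere with mesh $\sqrt{n/p}$ has logarithmic size $O(n\log(p/n))$. A union bound therefore shows that whp $\Phi>0$ on the whole sphere. Since $\|D_j\|=o(m^{-1/2})$ and $\epsilon'$ is arbitrary, for any fixed $\epsilon''>0$ we have whp
$$\max_js_j\ge(1-\epsilon'')(\|r\|/\sqrt m)^{2-\gamma}\quad\text{for all }r. \tag{10}$$

Consider one step, with increment $b^+$ and new residual $r^+$. Then
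$$\|r\|^2-\|r^+\|^2\ge\theta(2-\theta)\frac{\|A_j^Tr\|^2}{\|A_j\|^2}=\theta^{1-\gamma}(2-\theta)s_j\|b^+\|^\gamma .$$
With (10), this proves the contraction. Concavity of $x^{\gamma/2}$ gives
$$\|r\|^\gamma-\|r^+\|^\gamma\ge s_j(\sqrt m/\|r\|)^{2-\gamma}P(b^+). \tag{11}$$
Insert (10) and sum over the steps. If $t>0$, treat the last step separately, using $P(b^+)\le Cm^{\gamma/2-1}\|r\|^\gamma=o(1)\|r\|^\gamma$. If $t=0$, the increments are summable. □

The lower bound rests on the next two lemmas.

**Lemma A.3** *For $b\ge0$ and $y\in\mathbb R$, let $J(b,y)=\kappa b^\gamma|y|^{2-\gamma}-\frac\gamma2(2by-b^2)$. Then $J\ge0$ and*
$$b^2(b-\theta y)^2\le C\,J(b,y)\,(b^2+b^\gamma|y|^{2-\gamma}).$$

*Proof* The function $x^{2-\gamma}-2x^{1-\gamma}$ has positive second derivative on $(0,\infty)$. Its minimum is $-2\kappa/\gamma$, attained at $x=\theta$. So $J\ge0$, and $J$ vanishes only when $b=0$ or $b=\theta y$. The zero on the second ray is quadratic and nondegenerate.

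By homogeneity, it suffices to prove the inequality on $b^2+y^2=1$. It holds near $b=\theta y$ by nondegeneracy. Near $b=0$ its right side has order $b^{2\gamma}$ and its left side has order $b^2$. Compactness covers the remaining points. □

Let $\mathcal K_B=\{\beta:\|\beta\|\le B,\ P(\beta)\le B\}$. Given $\ell>0$, a *grid vector* is an element of $\mathcal K_B$ whose coordinates lie in $\ell m^{-1/2}\mathbb Z$. It has at most $Km$ nonzero groups, where $K=B/(\kappa\ell^\gamma)$.

We use two counting facts. First, there are $e^{O(m)}$ grid vectors with a given support, by the usual bound on lattice points in a ball. Second, consider a graph of bounded degree with a given set of roots. There are $e^{O(m)}$ vertex sets of size at most $Km$ that contain the roots and in which every component contains a root. Indeed, such a set is recovered by exploring from the roots and recording which neighbors of each visited vertex belong to it.

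**Lemma A.4** *Fix $B,\ell,\alpha>0$ and suppose that $\beta_0\in\mathcal K_B$. There is an integer $M$ with the following property. For every $\eta>0$ and all large $n$, there is a graph on the groups, with degrees bounded independently of $n$, such that the support of each grid vector $\beta$ has a partition $S_0,C_1,\dots,C_h$ satisfying* (i)–(iii) *below. Here $v_0=\beta_{S_0}-\beta_0$ and $v_i=\beta_{C_i}$.*

(i) *As $\beta$ varies, $v_0$ takes at most $e^{\alpha n}$ values.*

(ii) *Each $C_i$ is connected and has at most $M$ groups. None of them is exceptional, and each satisfies $\|\beta_j\|\le Mm^{-1/2}$.*

(iii) *For every $I\subset\{0,\dots,h\}$,*
$$\sum_{i=1}^h\Big|v_i^T\Omega\sum_{l\in I\setminus\{i\}}v_l\Big|\le\eta .$$

*Proof* Choose $M$ with $K/M+B^2/M^2\le\alpha/2$. Choose $\eta_1>0$ with $M(2K\eta_1+\tau_2B\sqrt{\eta_1})\le\eta$, and put $T_0=\lceil200K/\eta_1\rceil$. Choose $a>0$ with $aM\le1/2$ and $2aKT_0\le\alpha/2$.

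Join distinct groups $j,l$ if $\|\Omega_{jl}\|>a\eta_1/M$. The degrees are bounded, because $\sum_l\|\Omega_{jl}\|_F^2\le d_j\tau_2^2$. For a vector $\xi$, define the list
$$\Gamma(\xi)=\{j:\|(\Omega\xi)_j\|\ge a\eta_1/2\}.$$
It has $O(m)$ elements whenever $\|\xi\|^2=O(m)$.

Write $x=\sqrt m\beta$, and let $S$ be its support. Let $S_*$ be the set of groups with $\|x_j\|>M$, so that $|S_*|\le B^2m/M^2$. Let $C(j)$ be the component of $j$ in the graph induced on $S$.

Mark the exceptional groups, the groups in $S_*$, and the groups in $\Gamma(x_{S_*}-\sqrt m\beta_0)$. Call a component *good* if it has at most $M$ groups and none is marked. For $I\subset S\setminus S_*$ and $j\in S$, put
$$V_j(I)=\sum_{l\in I\setminus C(j)}\Omega_{jl}x_l .$$
Each summand has norm at most $a\eta_1$.

*Marking further groups.* Suppose that, for some such $I$, more than $\eta_1m$ groups in good components satisfy $\|V_j(I)\|\ge\eta_1$. Form $I'$ by keeping each element of $I$ independently with probability $a$.

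For one of these groups $j$, let $X$ be the component of $V_j(I')$ in the direction of $V_j(I)$. It has mean $\mu_X\ge a\eta_1$, and it is a sum of independent terms whose centered versions are bounded by $\mu_X$. If $v$ is its variance, then
$$EX^4\le8(\mu_X^4+3v^2+\mu_X^2v)\le24(EX^2)^2 .$$
The Paley–Zygmund inequality gives $\Pr(|X|\ge a\eta_1/2)\ge1/50$. Independently, $I'$ misses $C(j)$ with probability at least $1/2$, and in that case $(\Omega x_{I'})_j=V_j(I')$. Hence $\Pr\{j\in\Gamma(x_{I'})\}\ge1/100$.

Also $\Pr(|I'|>2aKm)\to0$ uniformly in $I$. So some $I'$ with $|I'|\le2aKm$ has at least $\eta_1m/200$ groups of good components in $\Gamma(x_{I'})$. Mark this list and repeat. The procedure stops after at most $T_0$ rounds.

Let $C_1,\dots,C_h$ be the good components at the end, and let $S_0$ be the rest of $S$. Property (ii) holds by construction.

*Proof of (i).* To specify $S_0$, first give $S_*$, the sets $I'$, and one root in each component with more than $M$ groups. These sets contain at most $\alpha m$ groups in total, and they have size bounds that do not depend on $\beta$. By (9), there are at most $\exp\{\alpha n/2+o(n)\}$ choices.

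The values of $x$ on these sets have $e^{O(m)}$ possibilities and determine all the lists. The elements of $S$ in the lists have $e^{O(m)}$ possibilities. The exceptional elements of $S$ have $\exp\{O(m\log(n/m))\}=e^{o(n)}$ possibilities. Every component of $S_0$ now contains a specified group, so the two counting facts prove (i).

*Proof of (iii).* The vector $(V_j(I))_{j\in S}$ is obtained from $x_I$ by applying $\Omega_{SS}$ minus its block diagonal part with respect to the components. This is a difference of two positive semidefinite matrices of norm at most $\tau_2$. Thus $\sum_j\|V_j(I)\|^2\le\tau_2^2B^2m$. The stopping rule and the Cauchy–Schwarz inequality give
$$\sum_{j\in S\setminus S_0}\|V_j(I)\|\le(K\eta_1+\tau_2B\sqrt{\eta_1})m .$$
Each $j\in S\setminus S_0$ also satisfies $\|x_j\|\le M$ and $\|(\Omega(x_{S_*}-\sqrt m\beta_0))_j\|\le\eta_1$. Apply these bounds to the union of the pieces occurring in (iii), with $S_*$ removed. The sum in (iii) is at most $M(2K\eta_1+\tau_2B\sqrt{\eta_1})\le\eta$. □

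**Proposition A.5** *Assume* (C1) *and* (A1)–(A3), *and let $\beta_0\in\mathcal K_B$ and $\sigma\le B$. There is $a_B>0$ such that, for every $\epsilon>0$, whp each $\beta\in\mathcal K_B$ has a restriction $\beta'$ with*
$$\rho(\beta)^\gamma+P(\beta)\ge R(\beta')^\gamma+P(\beta')+a_B\mathcal E^2-\epsilon, \tag{12}$$
*where $\mathcal E=R(\beta)^2-R(\beta')^2-(1-\gamma)\{R(\beta')^2-\rho(\beta)^2\}$.*

*Proof* We use parameters $\ell,\alpha,\delta,\eta$, each chosen small in terms of the preceding ones. The symbol $\mathfrak o$ denotes an error that, whp and uniformly in $\beta$, becomes arbitrarily small when they are chosen in this order and $n\to\infty$. Constants $C_B$ do not depend on these parameters.

*Step 1: blocks.* Round every coordinate of $\beta$ toward zero to obtain a grid vector $\bar\beta$. The error in group $j$ is at most $\min(\|\beta_j\|,C\ell m^{-1/2})$. Therefore
$$\|\beta-\bar\beta\|^2\le C_B\ell^{2-\gamma},\qquad m^{-1/2}|\beta-\bar\beta|_1\le C_B\ell^{1-\gamma}.$$
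Apply Lemma A.4 to $\bar\beta$, and put $\beta'=\beta_{S_0}$.

Order $v_1,\dots,v_h$ by decreasing $\Omega$-norm and split them into consecutive blocks of $\delta m$ vectors. We adjust $\delta$ by $o(1)$ so that $\delta m$ is an integer. Discard the final incomplete block. Its sum has at most $\delta Mm$ nonzero groups and squared norm at most $\delta M^3$.

Let $u_1,\dots,u_T$ be the block sums, so that $T\le K/\delta$, and put $b_t=\|u_t\|_\Omega/\sqrt\delta$. The supports are disjoint, so $\delta\sum_tb_t^2\le C_B$. Also $b_t^2\ge\tau_1\ell^2$. Lemma A.4(iii) gives
$$b_t^2\le\bar b_t^2:=m\max_{i\text{ in block }t}\|v_i\|_\Omega^2+\eta/\delta .$$
The sequence $\bar b_t$ is nonincreasing, and $\bar b_1^2\le M^4+\eta/\delta$.

No group in $C_i$ is exceptional, so
$$\|v_i\|_\Omega^\gamma\le\Big(\sum_{j\in C_i}\|\beta_j\|\Big)^\gamma\le\sum_{j\in C_i}\|\beta_j\|^\gamma .$$
The maximum in each block after the first is at most every term of the preceding block. It follows that
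$$\kappa\delta\sum_t\bar b_t^\gamma\le P(\beta)-P(\beta')+\mathfrak o. \tag{13}$$

Put $u_0=v_0$ if $\|v_0\|_\Omega\ge\sqrt\eta$, and $u_0=0$ otherwise. Define
$$r_t=e-\tilde A(u_0+\dots+u_t),\qquad\rho_t=\|r_t\| .$$
By Lemma A.1, $\rho_t\le C_B$. A union bound over the values of $v_0$ shows that whp
$$\big|\|\tilde Av_0\|-\|v_0\|_\Omega\big|\le C\sqrt\alpha\|v_0\|_\Omega,\qquad |e^T\tilde Av_0|\le C\sqrt\alpha\|e\|\|v_0\|_\Omega .$$
Together with Lemmas A.1 and A.4(iii), these estimates give
$$\rho_0=R(\beta')+\mathfrak o,\qquad\rho_T=\rho(\beta)+\mathfrak o,\qquad R(\beta)^2=R(\beta')^2+\delta\sum_tb_t^2+\mathfrak o. \tag{14}$$

*Step 2: nested union bounds.* Let $u_t^\perp$ be the part of $u_t$ that is $\Omega$-orthogonal to $u_0,\dots,u_{t-1}$. By Lemma A.4(iii) and the lower bounds on the norms, the normalized Gram matrix of the nonzero $u_t$ tends to the identity as $\eta\to0$. Each of these vectors satisfies $\|\tilde Au_t\|\le C\|u_t\|_\Omega$. Hence
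$$\sum_{t=1}^T\big\{\|u_t-u_t^\perp\|_\Omega+\|\tilde A(u_t-u_t^\perp)\|\big\}\longrightarrow0\quad\text{as }\eta\to0, \tag{15}$$
uniformly and with the other parameters fixed.

For a fixed tuple $(u_0,\dots,u_t)$, the vectors $\tilde Au_s^\perp$ are independent isotropic Gaussian vectors. The residual $r_{s-1}$ depends only on $e$, $\tilde Au_0$ and the earlier of these vectors. Therefore the variables
$$Z_s=\frac{\sqrt n\,r_{s-1}^T\tilde Au_s^\perp}{\rho_{s-1}\|u_s^\perp\|_\Omega},\qquad1\le s\le t,$$
are independent and standard normal. If $r_{s-1}=0$, use a fixed unit vector in place of $r_{s-1}/\rho_{s-1}$.

A block is determined by one root in each of its $\delta m$ connected sets and by $e^{O(m)}$ further choices. By (9), the number of possible tuples $(u_0,\dots,u_t)$ is at most $\exp\{\alpha n+t\delta n/2+o(n)\}$. Since $T$ is bounded in $n$, the chi-squared tail shows that whp, for all tuples and all $t\le T$,
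$$\delta\sum_{s\le t}z_s^2\le\delta t+3\alpha,\qquad z_s=Z_s/\sqrt{\delta n}.$$

Set $z_t'=0$ when $\delta t<\sqrt\alpha$, and $z'_t=z_t(1+3\sqrt\alpha)^{-1/2}$ otherwise. Then
$$\sum_{s\le t}z_s'^2\le t\quad\text{for all }t,\qquad\delta\sum_t(z_t-z_t')^2\le C(\sqrt\alpha+\alpha K)=\mathfrak o. \tag{16}$$
Use $|z|^{2-\gamma}\le\gamma/2+(1-\gamma/2)z^2$ and sum by parts against the nonincreasing sequence $\bar b_t^\gamma$. With (13), this gives
$$\kappa\delta\sum_tb_t^\gamma|z_t'|^{2-\gamma}\le\kappa\delta\sum_t\bar b_t^\gamma\le P(\beta)-P(\beta')+\mathfrak o. \tag{17}$$

*Step 3: the residual recursion.* Put $y_t=\rho_{t-1}z_t'$ and expand $\|r_{t-1}-\tilde Au_t\|^2$. Lemma A.1(b) gives $\|\tilde Au_t\|^2=\delta b_t^2\{1+O(\sqrt{\delta M})\}$. With (15), (16) and the Cauchy–Schwarz inequality, we obtain
$$\rho_{t-1}^2-\rho_t^2=\delta(2b_ty_t-b_t^2)+\mathrm{err}_t,\qquad\sum_t|\mathrm{err}_t|=\mathfrak o. \tag{18}$$
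The absolute values of the increments in (18) sum to at most $C_B(1+\sqrt K)$, and each is at most $C_B\sqrt\delta\,\bar b_1$. Their squares therefore sum to $\mathfrak o$.

Fix $\zeta\in(0,1]$ before the other parameters, and put $\tilde\rho_t=(\rho_t^2+\zeta^2)^{1/2}$. Taylor's formula and (18) yield
$$\tilde\rho_0^\gamma-\tilde\rho_T^\gamma=\delta\sum_t\tilde\rho_{t-1}^{\gamma-2}\{\kappa b_t^\gamma|y_t|^{2-\gamma}-J(b_t,y_t)\}+\mathfrak o .$$
Now use $\rho_{t-1}\le\tilde\rho_{t-1}\le C_B$, together with (14) and (17). We get
$$R(\beta')^\gamma-\rho(\beta)^\gamma\le P(\beta)-P(\beta')-C_B^{-1}\delta\sum_tJ(b_t,y_t)+\zeta^\gamma+\mathfrak o. \tag{19}$$

Finally, (14) and (18) give $\mathcal E=(2-\gamma)\delta\sum_tb_t(b_t-\theta y_t)+\mathfrak o$. By (17), $\delta\sum_t(b_t^2+b_t^\gamma|y_t|^{2-\gamma})\le C_B$. Lemma A.3 and the Cauchy–Schwarz inequality therefore imply
$$\mathcal E^2\le C_B\,\delta\sum_tJ(b_t,y_t)+\mathfrak o .$$
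Insert this into (19) and take $\zeta$ small. □

*Proof of Theorem 3.1* The function $W_\nu(R)$ is continuous and satisfies
$$|W_\nu(R)-W_{\nu'}(R)|\le|\nu^\gamma-\nu'^\gamma|,\qquad W_0(R)=R^\gamma .$$
Comparison with $\beta_0$ shows that the minimizers of $G_\nu$, for $\nu\le B$, lie in a fixed set $\mathcal K_{B'}$. The minimizers for a finite grid of values of $\nu$ provide an $\epsilon$-minimizer for every $\nu\le B$.

Each of these finitely many nonrandom vectors $\tilde\beta$ satisfies $\rho(\tilde\beta)=R(\tilde\beta)+o_P(1)$. Lemma A.2 with $t=\nu$ gives an increment $b$ such that
$$F_\nu(\tilde\beta+b)\le W_\nu(\rho(\tilde\beta))+P(\tilde\beta)+\epsilon\rho(\tilde\beta)^\gamma. \tag{20}$$
Thus $\min F_\nu\le\min G_\nu+o_P(1)$ uniformly in $\nu\le B$.

Consequently $P(\hat\beta)$ and $\rho(\hat\beta)$ are bounded whp, and so is $\|\hat\beta\|$ by Lemma A.1(c). Apply Proposition A.5 to $\hat\beta$, and write $t=\rho(\hat\beta)$ and $R'=R(\beta')$. Since also $P(\hat\beta)\ge P(\beta')$,
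$$F_\nu(\hat\beta)\ge h_\nu(t)+(R'^\gamma-t^\gamma+a_{B'}\mathcal E^2)_++P(\beta')-o_P(1), \tag{21}$$
after enlarging $B'$ if needed. By (4), the right side is at least $G_\nu(\beta')-o_P(1)$. □

*Proof of Theorem 3.2* Theorem 3.1 and (21) give $G_\nu(\beta')\le\min G_\nu+o_P(1)$, and also
$$h_\nu(t)+(R'^\gamma-t^\gamma+a_{B'}\mathcal E^2)_+\le W_\nu(R')+o_P(1). \tag{22}$$
The function minimized in (4) is jointly lower semicontinuous in $(\nu,R,t)$. Its minimum is continuous and its minimizer is unique. By compactness, (22) forces $t=\min(\nu,R')+o_P(1)$, uniformly in $\nu$.

In particular $R'^\gamma-t^\gamma\ge-o_P(1)$. Then (22) and (4) give $\mathcal E=o_P(1)$, which is the risk formula.

If $P(\beta_0)\to0$, then $\min G_\nu=W_\nu(\sigma)+o(1)$. Since $W_\nu$ is strictly increasing and jointly continuous, $R'=\sigma+o_P(1)$. This proves (5). □

*Proof of Theorem 3.3* By (6), the smallest constant $\chi$ such that
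$$P(\beta_0)-P(\beta)\le\chi\|\beta-\beta_0\|_\Omega^\gamma\quad\text{for all }\beta \tag{23}$$
is $\chi=(n_\gamma/n)^{1-\gamma/2}$. Condition (A5) gives $P(\beta_0)\asymp km^{\gamma/2-1}$ and
$$P(\beta_0+u)-P(\beta_0)\ge P(u_{\mathcal A^c})-Cm^{\gamma/2-1}\sqrt k\,\|u\|. \tag{24}$$
Write $u=\hat\beta-\beta_0$.

(i) Here $\chi$ is bounded below by a constant greater than one, and $k\ge m/C$. Choose a nonrandom $\tilde\beta=\beta_0+\tilde u$ that nearly attains the constant in (23). Since $\chi\asymp(k/m)^{1-\gamma/2}$, inequality (24) forces $\|\tilde u\|\ge\sqrt k/C$. Hence
$$P(\beta_0)-P(\tilde\beta)-\|\tilde u\|_\Omega^\gamma\ge P(\beta_0)/C. \tag{25}$$
Also $\|\tilde u\|^\gamma+P(\tilde u)\le CP(\beta_0)$. So $\|A\tilde u\|^\gamma\le\|\tilde u\|_\Omega^\gamma+o_P(P(\beta_0))$ by Lemma A.1(a).

For every $\lambda\ge0$, the vector $\hat\beta$ minimizes $P$ among all vectors with the same fitted values. Lemma A.2, with $r=A(u-\tilde u)$ and $t=0$, therefore gives
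$$P(\hat\beta)\le P(\tilde\beta)+(1+\epsilon)\{\|A\tilde u\|^\gamma+\|Au\|^\gamma\}.$$
Lemma A.1(a) and Young's inequality give $\|Au\|^\gamma\le C\|u\|^\gamma+P(u)/2$. In addition,
$$P(\hat\beta)\ge P(\beta_0)+P(u)-2P(u_{\mathcal A}),\qquad P(u_{\mathcal A})\le C(k/m)^{1-\gamma/2}\|u\|^\gamma .$$
Take $\epsilon$ small and combine these bounds with (25). We obtain $km^{\gamma/2-1}\le C(k/m)^{1-\gamma/2}\|u\|^\gamma$, that is, $\|u\|\ge\sqrt k/C$. The event used does not depend on $\lambda$.

(ii) and (iii) Now $\chi$ is bounded above by a constant less than one, and $k=O(m)$. Put $D_P=\{P(\hat\beta)-P(\beta_0)\}_+$. In case (iii), $Au=0$ and $D_P=0$. In case (ii), $\Lambda:=\lambda(m/c_\gamma)^{1-\gamma/2}\to\infty$. So $Q_\lambda(\hat\beta)\le Q_\lambda(\beta_0)$ gives $\|Au\|=O_P(1)$ and $D_P=O_P(1/\Lambda)$.

*Global step.* Apply Proposition A.5 with true parameter $\beta_0/\sqrt m$, with $\sigma=0$ and $f=0$, at the point $\hat\beta/\sqrt m$. Both vectors lie in a fixed $\mathcal K_B$ whp, by Lemma A.1(c). In this auxiliary model the residual norm is $\|Au\|/\sqrt m=o_P(1)$.

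Inequality (23) is invariant under this rescaling. Together with (12), it gives
$$(1-\chi)R(\beta')^\gamma+a_B\mathcal E^2\le o_P(1).$$
The definition of $\mathcal E$ now shows that $\|u\|=o_P(\sqrt m)$.

By (24), it follows that $P(u_{\mathcal A^c})\le D_P+o_P(1)\|u\|^\gamma$. Lemma A.1(c) with $\mathcal B=\mathcal A$ then yields
$$\|u\|^\gamma\le C(\|Au\|^\gamma+D_P)\quad\text{whp}.$$
This proves (iii). In case (ii) it gives $\|u\|=O_P(1)$ and $P(u_{\mathcal A^c})=o_P(1)$.

*Local step.* Put $\mu=\sqrt{n^{-1}\log p}$ and $t_\lambda=\lambda^{1/(2-\gamma)}$, so that $\mu=o(t_\lambda)$. Let $\xi(\beta)$ be the gradient of $\sum_{j\in\mathcal A}\|\beta_j\|^\gamma$. Let $\beta^*$ be any possibly random vector supported on $\mathcal A$ such that
$$\|\beta^*-\beta_0\|=o_P(1),\qquad\max_{j\notin\mathcal A}\|A_j^Tr(\beta^*)\|=O_P(\mu). \tag{26}$$
We claim that
$$\|\hat\beta-\beta^*\|\le C\|\omega\|\quad\text{whp},\qquad\omega=\lambda\xi(\beta^*)-A_{\mathcal A}^Tr(\beta^*). \tag{27}$$

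Write $v=\hat\beta-\beta^*$. The groups of $\beta^*$ in $\mathcal A$ have norms bounded away from zero and infinity. So the remainder in the linear expansion of their penalty is at least $-C\|v\|^2$. This follows from Taylor's formula for groups with small $\|v_j\|$, and from linear growth for the others. Thus
$$0\ge Q_\lambda(\hat\beta)-Q_\lambda(\beta^*)\ge\tfrac12\|Av\|^2-\|\omega\|\|v\|-C\lambda\|v\|^2+\lambda|v_{\mathcal A^c}|_\gamma^\gamma-O_P(\mu)|v_{\mathcal A^c}|_1 .$$
Since $t_\lambda x\le x^2+\lambda x^\gamma$ for $x\ge0$, the last term is $o_P(1)(\|v\|^2+\lambda|v_{\mathcal A^c}|_\gamma^\gamma)$. Lemma A.1(c) and $P(v_{\mathcal A^c})=o_P(1)$ give
$$\|v\|^2\le C\|Av\|^2+C\Lambda^{-1}\lambda|v_{\mathcal A^c}|_\gamma^\gamma .$$
These bounds imply $0\ge\|v\|^2/C-\|\omega\|\|v\|$, which is (27).

For $\beta^*=\beta_0$, Gaussian tail bounds and (C1) verify (26) and give $\|\omega\|=O_P(\sqrt{k/n}+\lambda\sqrt k)$. This proves (ii). □

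*Proof of Theorem 3.4* Put $\xi_0=\xi(\beta_0)$ and $\hat\Sigma=\tilde A_{\mathcal A}^T\tilde A_{\mathcal A}$. Since $k=o(n)$, we have $\|\hat\Sigma-\Omega_{\mathcal{AA}}\|=o_P(1)$. Define
$$u^*=\hat\Sigma^{-1}(\tilde A_{\mathcal A}^Te-\lambda\xi_0),\qquad\tilde r=e-\tilde A_{\mathcal A}u^*,$$
and let $\beta^*$ equal $\beta_{0\mathcal A}+u^*$ on $\mathcal A$ and zero elsewhere. Then $\|u^*\|=O_P(\sqrt{k/n})$ and $\tilde A_{\mathcal A}^T\tilde r=\lambda\xi_0$.

By (A6), $\|r(\beta^*)-\tilde r\|$ and $\|D_{\mathcal A}\|$ are $o_P(n^{-1/2})$. The same holds for $\lambda\|\xi(\beta^*)-\xi_0\|$. Hence $\|\omega\|=o_P(n^{-1/2})$.

For $j\notin\mathcal A$, write $\tilde A_j=\tilde A_{\mathcal A}\Omega_{\mathcal{AA}}^{-1}\Omega_{\mathcal Aj}+V_j$, where $V_j$ is independent of $(\tilde A_{\mathcal A},e)$. Then
$$\tilde A_j^T\tilde r=\lambda\Omega_{j\mathcal A}\Omega_{\mathcal{AA}}^{-1}\xi_0+V_j^T\tilde r .$$
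This is $O_P(\mu)$ uniformly in $j$, by (A6) and Gaussian tail bounds. So (26) holds, and (27) gives
$$\|\hat\beta-\beta^*\|=o_P(n^{-1/2}). \tag{28}$$

(i) If $\hat\beta_j\ne0$, second-order optimality along the ray through $\hat\beta_j$ gives $\|A_j\hat\beta_j\|^2\ge\lambda\gamma(1-\gamma)\|\hat\beta_j\|^\gamma$, as in [29]. Thus $\|\hat\beta_j\|\ge t_\lambda/C$. Since $n^{-1/2}=o(t_\lambda)$, (28) shows that whp $\hat\beta_j=0$ for all $j\notin\mathcal A$. The groups in $\mathcal A$ are nonzero because $\|\hat\beta-\beta_0\|=o_P(1)$.

(ii) We first show that $a_n^T\hat\Sigma^{-1}\xi_0=O_P(1)$. Put
$$x=\Omega_{\mathcal{AA}}^{-1/2}a_n,\qquad y=\Omega_{\mathcal{AA}}^{-1/2}\xi_0,\qquad\Xi=\Omega_{\mathcal{AA}}^{1/2}\hat\Sigma^{-1}\Omega_{\mathcal{AA}}^{1/2}.$$
The matrix $\Xi$ has an orthogonally invariant law and norm $O_P(1)$. The component of $y$ parallel to $x$ contributes $O_P(|x^Ty|)=O_P(1)$ to $x^T\Xi y$, by (A6). The orthogonal component contributes $O_P(\|y\|/\sqrt k)=O_P(1)$, by invariance under rotations that fix $x$.

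Since $\sqrt n\lambda\to0$, (28) now gives
$$\sqrt n\,a_n^T(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})=\sqrt n\,a_n^T\hat\Sigma^{-1}\tilde A_{\mathcal A}^Te+o_P(1).$$
The law of $\tilde A_{\mathcal A}$ is invariant under rotations of $\mathbb R^N$. The leading term is therefore distributed as $\sqrt n\|e\|(a_n^T\hat\Sigma^{-1}a_n)^{1/2}$ times one coordinate of an independent uniform unit vector in $\mathbb R^N$. Slutsky's theorem completes the proof. □

*Proof of Theorem 4.1* The contraction is part of Lemma A.2. Fix $\epsilon>0$ and consider an iterate $\beta=\beta_0+u$, with residual $r$, such that $\rho(\beta)>\rho(\beta_0)+\epsilon$ and $P(u)\le1$. Lemma A.1(c) bounds $\|u\|$. Lemma A.1(a) then gives $|u|_1^{2-\gamma}\le Cm^{1-\gamma/2}P(u)$.

From
$$\|r\|^2=r^Tr(\beta_0)-r^TAu\le\|r\|\rho(\beta_0)+|u|_1\max_j\|A_j^Tr\|$$
we obtain $\max_j\|A_j^Tr\|\ge\epsilon\|r\|/|u|_1$. By (11), the next increment satisfies
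$$P(b^+)\le C_\epsilon P(u)(\|r\|^\gamma-\|r^+\|^\gamma).$$

Initially $P(u)=P(\beta_0)$. By induction,
$$P(u)\le P(\beta_0)\exp\{C_\epsilon\rho(0)^\gamma\}=o_P(1)$$
up to and including the first iterate $\tilde\beta$ with $\rho(\tilde\beta)\le\rho(\beta_0)+\epsilon$. Thus $P(\tilde\beta)=o_P(1)$.

Continue from $\tilde\beta$ until the residual norm is at most $\nu$. By (20), the resulting value of $F_\nu$ is at most $W_\nu(\sigma+2\epsilon)+C\epsilon$ whp, uniformly in $\nu\le B$. Theorem 3.1 gives $\min F_\nu\ge W_\nu(\sigma)-o_P(1)$. Since $\epsilon$ is arbitrary, the proof is complete. □
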